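\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\val}{val}

\title{Proper Learning Under Massart Noise:\\ Adaptivity, Convexity, and the Limits of Distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Koehler, Moitra, and Yau \cite{CKMY20} showed that halfspaces with margin $\gamma$ can be learned \emph{properly} to error $\eta+\epsilon$ under Massart noise of rate $\eta$, and that any classifier can be distilled into a halfspace that is about as accurate. Their algorithms take polynomially many sequential steps on a non-convex objective. We show that, for $\epsilon=\Theta(\gamma)$, neither feature can be removed:
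\begin{itemize}
\item[(1)] Every proper statistical query learner with $\gamma^{-K}$ queries per round, of tolerance $\gamma^{K}$, needs $\gamma^{-\Omega(1/K)}$ rounds, for every fixed $K$. This holds even without noise and with a perfect teacher. The same bound follows for stochastic convex optimization, where the best previous lower bound for unrestricted queries excluded a single round.
\item[(2)] No convex loss, over any Hilbert space and with any rule for decoding its approximate minimizers into halfspaces, learns Massart halfspaces unless it is minimized to accuracy $\exp(-\Omega(\log^{1.1}(1/\gamma)))$. Under random classification noise, accuracy $\Theta(\gamma^2)$ suffices. The bound extends to any constant number of adaptively chosen losses, and to non-convex losses whose optimal value can be estimated by statistical queries.
\end{itemize}
Both bounds are unconditional. Both come from distributions on which an accurate improper classifier is known in advance, but every accurate halfspace has to encode the end of a long chain of secrets.
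\end{abstract}

\section{Introduction}

Once a learning problem is known to be tractable, one can ask how simple its algorithms can be. We study this question for halfspaces with margin $\gamma$, where each label $\sgn(\ip{w^*,x})$ is flipped in one of two ways:
\begin{enumerate}
\item[(1)] Random classification noise (RCN): with probability exactly $\eta<1/2$.
\item[(2)] Massart noise: with an unknown probability $\eta(x)\le\eta$.
\end{enumerate}
Under RCN it is enough to minimize a suitable convex loss. Massart noise has required more. Diakonikolas, Gouleakis, and Tzamos \cite{DGT19} obtained error $\eta+\epsilon$ with an improper hypothesis, and there is strong evidence that efficient algorithms cannot beat this error for general halfspaces \cite{DK22,NT22}. Chen et al.\ \cite{CKMY20} obtained the same error with a single halfspace. Their algorithm, \textsc{FilterTron}, takes $O(1/\gamma^2\epsilon^2)$ gradient steps, and before each step it reweights the data against the current halfspace. The same method distills any teacher classifier into a halfspace. Later algorithms \cite{CKST24,DZ24} match the best sample complexity known for efficient learning under RCN, and they too reweight the data at each of polynomially many steps.

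There are two natural ways to try to simplify these algorithms. The first is to make them \emph{parallel}, so that many statistics are collected at once and the data is consulted only a few times. This matters when the data is distributed or private, and Smith, Thakurta, and Upadhyay \cite{STU17} asked how much interaction such learning needs. Polynomial lower bounds on the number of rounds of convex optimization are known when the algorithm sees only local information about the objective \cite{Nem94,BJLLS19}. An algorithm that may request arbitrary statistics is much harder to rule out. Dagan and Feldman \cite{DF20} proved that one round is not enough for large-margin halfspaces or for convex optimization. To our knowledge, no bound beyond one round was known for either problem.

The second is to make them \emph{convex}, so that all the work is handed to a solver for one fixed loss. Theorem~3.1 of \cite{DGT19} rules out convex losses of the form $\phi(y\ip{w,x})$. This leaves open losses with auxiliary variables, kernels, semidefinite relaxations followed by rounding, and losses that read the predictions of a teacher. Lower bounds for broad classes of convex programs are known for agnostic learning \cite{DLS14} and for problems that are hard for statistical queries \cite{FGV17}. Our problem is easy for statistical queries, so it needs a different argument.

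\subsection{Our Results}

We show that both attempts fail for proper learning and for distillation. The first result concerns statistical query (SQ) algorithms \cite{Kea98} that submit their queries in rounds.

\begin{theorem}[Informal, see Theorem~\ref{thm:rounds}]\label{thm:rounds-informal}
Fix $0\le\eta<1/2$ and $K\ge1$. Suppose an SQ algorithm properly learns $\gamma$-margin halfspaces under RCN to error $\eta+(1-2\eta)\gamma$, using $\gamma^{-K}$ queries of tolerance $\gamma^K$ per round. Then it needs $\gamma^{-\Omega(1/K)}$ rounds, even if it is given a Bayes-optimal teacher.
\end{theorem}

\noindent So every proper SQ learner of polynomial complexity needs polynomially many rounds, and the iteration count of \textsc{FilterTron} can be improved only in its exponent. Since noiseless halfspaces are learned by minimizing the hinge loss, the same bound holds for Lipschitz stochastic convex optimization over the Euclidean ball (Corollary~\ref{cor:sco}).

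Under RCN, this sequential work can at least be left to a convex solver. Our second result is that under Massart noise it cannot. A \emph{convex surrogate} consists of a loss $\ell(v;x,y)$ and a decoder. The loss is convex and $1$-Lipschitz in a variable $v$ that ranges over a convex subset of the unit ball of a Hilbert space. The decoder is any map from $v$ to halfspaces. Neither needs to be efficiently computable.

\begin{theorem}[Informal, see Theorem~\ref{thm:convex}]\label{thm:convex-informal}
Fix $0<\eta<1/2$. Suppose that on every $\eta$-Massart halfspace model with margin $\gamma$, every $\delta$-approximate minimizer of a convex surrogate decodes to a halfspace of error at most $\eta+\gamma$. Then $\delta\le\exp(-\Omega(\log^{1.1}(1/\gamma)))$. This holds even if the loss may use a teacher of error at most $\eta$.
\end{theorem}

\noindent Under RCN one can take $\delta=\gamma^2/4$ (Fact~\ref{fact:rcn}), so the two noise models are separated. The formal statement is more general in two ways. It covers every loss whose optimal value can be estimated by statistical queries. It also allows a sequence of adaptively chosen losses, and shows that $\Omega(\log^{0.1}(1/\gamma))$ of them are needed at polynomial accuracy. Some condition on $\delta$ is unavoidable: at exponentially small accuracy, a quadratic loss can report the error of every halfspace in a net.

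Both theorems use that the output is a halfspace (possibly affine) and that $\epsilon$ is polynomially small. We do not settle the improper case or the case of constant $\epsilon$, and we have not optimized the exponent $1.1$.

\paragraph{Roadmap}
Section~\ref{sec:overview} explains the ideas and Section~\ref{sec:prelims} defines the models. Section~\ref{sec:pseudo} develops the tools shared by the two proofs. Section~\ref{sec:rounds} proves Theorem~\ref{thm:rounds-informal}, and Section~\ref{sec:convex} proves Theorem~\ref{thm:convex-informal}.

\section{Overview of Techniques}\label{sec:overview}

\paragraph{A chain of keys.}
Our distributions depend on random keys $s_1,\dots,s_T$ and a public key $s_0$. The $j$-th \emph{link} is a part of the distribution that reveals $s_j$ to anyone who knows $s_{j-1}$, and looks uniform to anyone else. Pointer chasing of this kind has been used to separate rounds of local privacy on specially designed problems \cite{JMR20}. We hide each link as one hides a planted constraint satisfaction problem \cite{FPV15}. The difficulty is to force a \emph{halfspace} to follow the chain.

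Each example is a low-degree function $Q$ of a guess $u=(u_0,\dots,u_T)$ for the keys, and its clean label is the sign of $Q(s)$. A weight vector is then a linear functional on such functions. A set of public examples forces it to be a pseudo-expectation in the sense of Sherali and Adams \cite{SA90}. We track the pseudo-probability $a_j$ that a coordinate of $u_j$ is wrong. The margin only lets us enforce $a_0\le\mathrm{poly}(\gamma)$. So if each link enforces $a_j\le g\,a_{j-1}$, the chain can have length about $\log(1/\gamma)/\log g$. We call $g$ the \emph{drift}.

\subsection{Lower Bounds on Adaptivity}

A chain of polynomial length needs drift $1+\gamma^{\Omega(1)}$. An example in link $j$ states: ``if this coordinate of $u_j$ has this value, then at most $k$ of these $p$ equations on $u_{j-1}$ hold.'' The residuals of the equations at $s_{j-1}$ are the values of a random polynomial over $\Z_p$. When the premise is true of $s_j$, the polynomial is monic of degree $k$, so the statement is correct. When the premise is false, the polynomial has degree less than $k$. In both cases the residuals are $k$-wise independent, which hides the difference. But in the second case all $p$ equations hold with probability $p^{-k}$. Thus a pseudo-distribution that errs on $u_j$ must then err on all but an $O(k/p)$ fraction of $u_{j-1}$, and the drift is $1+O(k/p)$.

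\subsection{Lower Bounds for Surrogate Losses}

\paragraph{Amplification.}
The optimal value of any expected loss is a bounded concave function of the distribution. Suppose the signal in link $j$ can be multiplied by any $t_j\in[0,A]$ without making a probability negative. At $t_j=0$ the later keys are hidden, so knowing them does not lower the value of a convex loss. By concavity, whatever they are worth at $t_j=1$, they are worth $A$ times as much at $t_j=A$. Repeating this along the chain shows that all keys after the $n$-th are together worth about $A^{-n}$ at most. An approximate minimizer can therefore ignore them. The scaled distributions are used only in the analysis, and they need not be Massart.

\paragraph{Making the amplification beat the drift.}
A superpolynomial bound needs $A=g^{\omega(1)}$. By Fact~\ref{fact:rcn} this is impossible under RCN. Massart noise lets us hide a small set of negative examples among positive ones, as in \cite{DK22,NT22}. We index link $j$ by long patterns on $u_j$, and hide negative examples only under the rare patterns that are true of $s_j$. A rare, additive signal leaves a lot of room for scaling.

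\paragraph{Locks.}
The hidden negative examples create a new problem. A learner that finds them has error below $\eta$ on the early links, and could spend this surplus on violating a later link. We add examples, which we call locks, that force any wrong guess to be spread over almost all patterns. Violating a link then costs a constant fraction of its patterns, which is more than the whole surplus.

\section{Technical Preliminaries}\label{sec:prelims}

\subsection{Generative Model}

A distribution $\D$ on pairs $(x,y)$, with $x$ in the unit ball of $\R^d$ and $y\in\{\pm1\}$, is an \emph{$\eta$-Massart halfspace model with margin $\gamma$} if there is a unit vector $w^*$ such that almost surely
\[ |\ip{w^*,x}|\ge\gamma\qquad\text{and}\qquad \Pr[y\ne\sgn(\ip{w^*,x})\mid x]\le\eta . \]
It is an \emph{RCN model} if the last inequality is always an equality. We write $\err(h)=\Pr[h(x)\ne y]$. A \emph{halfspace} is a function $\sgn(\ip{w,x}+b)$. Logarithms are in base $2$.

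\subsection{Oracles}

An \emph{$R$-round SQ algorithm} submits in each round at most $M$ functions $\phi(x,y)\in[-1,1]$, and then receives each $\E_\D[\phi]$ to within a tolerance $\tau$. All our algorithms may be randomized. They must succeed with probability $2/3$ however the oracle chooses among valid answers.

A \emph{loss} is a function $\ell(v;x,y)\in[-1,1]$, where $v$ ranges over some set $\V$. Let
\[ L_\D(v)=\E_\D[\ell(v;x,y)],\qquad \val(\D)=\inf_{v\in\V}L_\D(v). \]
As an infimum of linear functions, $\val$ is concave in $\D$. The only other property of a loss that we use is that lower bounds on $\val$ have statistical certificates.

\begin{definition}\label{def:tractable}
A loss is \emph{$(B,\alpha)$-tractable} if, for every finite set $Z$ of labeled points and every distribution $\D$ on $Z$, there is a map $\phi$ from $Z$ to the unit ball of a Hilbert space such that
\[ \val(\D')\ge\val(\D)-\alpha-B\,\|\E_{\D'}[\phi]-\E_\D[\phi]\|\quad\text{for all distributions $\D'$ on $Z$.} \]
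The oracle $\textsc{Min}(B,\delta)$ takes a $(B,\delta^2)$-tractable loss and returns some $v$ with $L_\D(v)\le\val(\D)+\delta$.
\end{definition}

\subsection{Miscellaneous Tools}

The next lemma is in the spirit of \cite{FGV17}.

\begin{lemma}\label{lem:tractable}
Let $0<\alpha<1$. A loss is $(B,\alpha)$-tractable in each of the following cases.
\begin{enumerate}
\item $\V$ is a closed convex subset of the unit ball of a Hilbert space, $\ell$ is convex and $\Lambda$-Lipschitz in $v$, and $B=2+3\Lambda$. Here one may take $\alpha=0$.
\item $\V$ is a convex body in $\R^n$, $\ell$ is convex in $v$, and $B=2+12n/\alpha$.
\item A deterministic SQ algorithm with $M$ adaptive queries of tolerance $\tau$ estimates $\val(\D)$ to within $\alpha/2$ for every $\D$, and $B=2\sqrt M/\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Extend each $\ell(\cdot;z)$ to a convex $\Lambda$-Lipschitz function on the whole space, and let $v_0$ minimize $L_\D$ over $\V$. By optimality there are subgradients $g(z)$ of $\ell(\cdot;z)$ at $v_0$ such that $\ip{\E_\D[g],v-v_0}\ge0$ for all $v\in\V$. Hence
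\[ L_{\D'}(v)\ge L_{\D'}(v_0)+\ip{\E_{\D'}[g],v-v_0}\ge\val(\D)-|L_{\D'}(v_0)-L_\D(v_0)|-2\|\E_{\D'}[g]-\E_\D[g]\|. \]
Take $\phi(z)=(\ell(v_0;z),g(z)/\Lambda)/\sqrt2$.

(2) By John's theorem we may assume that $\V$ lies between the centered balls of radii $1/n$ and $1$. Shrinking $\V$ to $(1-\alpha/2)\V$ raises $\val$ by at most $\alpha$. Around each point of the smaller body there is a ball of radius $\alpha/2n$ inside $\V$, so the loss is $(4n/\alpha)$-Lipschitz on the smaller body. Now apply (1).

(3) Run the algorithm on $\D$ with exact answers, and let $\phi$ be its vector of queries divided by $\sqrt M$. If $\|\E_{\D'}[\phi]-\E_\D[\phi]\|\le\tau/\sqrt M$, the same run is valid for $\D'$, so $|\val(\D')-\val(\D)|\le\alpha$. Otherwise the inequality holds because $|\val|\le1$.
\end{proof}

For comparison we recall that RCN has a good convex surrogate, the matching loss of \cite{AHW96}. See also \cite{DGT19,CKMY20}.

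\begin{fact}\label{fact:rcn}
There is a convex $1$-Lipschitz loss on the unit ball of $\R^d$ such that, on every RCN model with margin $\gamma$, every $(\gamma\epsilon/4)$-approximate minimizer $w$ has $\err(\sgn\ip{w,\cdot})\le\eta+\epsilon$.
\end{fact}
\begin{proof}
Let $\sigma(t)=(1-2\eta)\max(-1,\min(1,t/\gamma))$ and $\ell(w;x,y)=\frac12\int_0^{\ip{w,x}}(\sigma(t)-y)\,dt$. Then
\[ L_\D(w)-L_\D(w^*)=\tfrac12\,\E\int_{\ip{w^*,x}}^{\ip{w,x}}\big(\sigma(t)-\sigma(\ip{w^*,x})\big)\,dt . \]
The integral is always nonnegative, and it is at least $(1-2\eta)\gamma/2$ where the two halfspaces disagree. The error of $w$ is $\eta$ plus $1-2\eta$ times the probability of disagreement.
\end{proof}

\section{Halfspaces as Pseudo-Distributions}\label{sec:pseudo}

Fix a prime $p$, positive integers $r,T,\Delta$, and $0<\theta<1/4$. The secret is $s=(s_0,\dots,s_T)$, where $s_0=0\in\Z_p^r$ and $s_1,\dots,s_T$ are independent and uniform in $\Z_p^r$. We consider real functions of the variables $u=(u_{j,i})\in(\Z_p^r)^{T+1}$.

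A \emph{literal} is an indicator $\one[u_{j,i}=b]$, and a \emph{pattern} is a nonempty product of literals on distinct variables. A pattern $P$ is \emph{true} if $P(s)=1$ and \emph{false} otherwise. Let $F_{j,i}=\one[u_{j,i}\ne s_{j,i}]$, and let $\bar F_j$ be the average of $F_{j,i}$ over $i\in[r]$.

We identify $\R^d$ with the span of the patterns of length at most $\Delta$, with the inner product $\ip{Q,Q'}=\E_u[Q(u)Q'(u)]$ for uniform $u$.

\subsection{Encoding Functions as Examples}

Each construction has a finite set of \emph{items} $e$, and a nonzero function $Q_e\in\R^d$ for each item. These do not depend on $s$. Let $x_e$ be a positive multiple of $Q_e$, chosen so that the norms $\|x_e\|$ are distinct numbers in $[1/2,1]$.

A distribution on pairs $(e,y)$ gives a distribution on labeled points $(\sigma x_e,\sigma y)$, where $\sigma$ is a uniform sign. We use the same name for both. A query on labeled points becomes a query on pairs $(e,y)$ by averaging over $\sigma$.

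The \emph{teacher} is the function $h_0(\sigma x_e)=\sigma$, whose error is the probability that $(e,y)$ has $y=-1$. It does not depend on $s$, so every lower bound below holds for algorithms that know it. Call an item \emph{positive} or \emph{negative} according to the sign of $Q_e(s)$. Say that $w$ \emph{rejects} $e$ if $\ip{w,Q_e}\le0$.

\begin{lemma}\label{lem:encode}
Suppose that every item $e$ in the support satisfies $|Q_e(s)|\ge\theta$, $\max_u|Q_e(u)|\le C$, and $\Pr[y\ne\sgn Q_e(s)\mid e]\le\eta$. Then we obtain an $\eta$-Massart halfspace model with margin $\theta/(2C\sqrt d)$. Moreover, every halfspace $h=\sgn(\ip{w,\cdot}+b)$ satisfies
\[ \err(h)\ge\err(h_0)-\Pr[e\text{ is negative}]+(\tfrac12-\eta)\Pr[e\text{ is positive and rejected by }w]. \]
\end{lemma}
\begin{proof}
Evaluation at $s$ is a linear functional on $\R^d$. Its squared norm is $\sum_kG_k(s)^2$ for any orthonormal basis $G_1,\dots,G_d$. By translation invariance this does not depend on the point $s$, so it equals its mean $d$. Normalizing the functional gives $w^*$ and the margin bound.

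Let $\rho(e)=\Pr_\sigma[\sigma h(\sigma x_e)=-1]$, so that $\err(h)=\err(h_0)+\E[y\rho(e)]$. If $w$ rejects $e$, then $h(x_e)\le h(-x_e)$, and so $\rho(e)\ge1/2$. Finally, $\E[y\mid e]$ is at least $1-2\eta$ on positive items and at least $-1$ on negative ones.
\end{proof}

\subsection{Guards}

Both constructions contain the following positive items, which we call \emph{guards}: the constant $1$, the function $P+\theta$ for each pattern $P$ of length at most $\Delta$, and the function $\theta-F_{0,i}$ for each $i\in[r]$. Both $d$ and the number of guards are at most
\[ \Gamma=2\big((T+1)rp+1\big)^\Delta. \]
If $w$ rejects no guard, we scale it so that $\ip{w,1}=1$ and define
\begin{equation}\label{eq:pe}
\pE[Q]=\ip{w,Q}+\theta'\,\E_u[Q],\qquad \theta'=p^\Delta\theta,\qquad a_j=\max_{i\in[r]}\pE[F_{j,i}].
\end{equation}

\begin{lemma}\label{lem:guards}
Suppose that $w$ rejects no guard. Then:
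\begin{enumerate}
\item $\pE[P]>0$ for every pattern $P$ of length at most $\Delta$. Hence $\pE[G]\ge0$ for every nonnegative function $G$ of at most $\Delta$ variables.
\item $a_0\le2\theta'$.
\item If $a_T<1/2$, then $s_T$ is computed from $w$ by a fixed rule.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), we have $\ip{w,P}>-\theta$ and $\E_u[P]\ge p^{-\Delta}$, and $G$ is a nonnegative combination of patterns. For (2), we have $\ip{w,F_{0,i}}<\theta$. For (3), $s_{T,i}$ is the unique $b$ with $\pE[\one[u_{T,i}=b]]>1/2$.
\end{proof}

\subsection{Hiding a Key}

A \emph{test} of length $N$ is a tuple $\lambda=(i_l,b_l)_{l=1}^N\in([r]\times\Z_p)^N$. Its \emph{residual} at a key $\kappa\in\Z_p^r$ is $\lambda(\kappa)=(\kappa_{i_l}-b_l)_l\in\Z_p^N$. For a fixed key and a uniform test, the residual is uniform and independent of the indices $i_l$.

Call $\psi:\Z_p^N\to\R$ \emph{$k$-hidden} if $\E|\psi|\le2$ and its Fourier coefficient $\hat\psi(\alpha)$ vanishes whenever $\alpha$ has fewer than $k$ nonzero coordinates. For example, if $1+\psi$ is the density of a $k$-wise uniform distribution, then $\psi$ is $k$-hidden. The next lemma is a simple form of the estimate behind SQ lower bounds for planted constraint satisfaction \cite{FPV15}.

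\begin{lemma}\label{lem:hide}
Let $\psi$ be $k$-hidden, and let $r\ge(Np)^8$. Let $\phi$ map tests to the unit ball of a Hilbert space. Then, for uniform $\kappa$ and $\lambda$,
\[ \E_\kappa\big\|\E_\lambda[\psi(\lambda(\kappa))\,\phi(\lambda)]\big\|\le4r^{-k/4}. \]
\end{lemma}
\begin{proof}
Let $\chi$ be a character of $\Z_p^N$ with support $S$ of size $t$. Working in the complexified space,
\[ \E_\kappa\big\|\E_\lambda[\chi(\lambda(\kappa))\phi(\lambda)]\big\|^2=\E_{\lambda,\lambda'}\Big[\ip{\phi(\lambda),\phi(\lambda')}\;\E_\kappa\big[\chi(\lambda(\kappa))\overline{\chi(\lambda'(\kappa))}\big]\Big]. \]
The inner expectation is zero if some value occurs exactly once among the $2t$ indices $i_l,i'_l$ with $l\in S$. Otherwise these indices take at most $t$ values, which has probability at most $\binom rt(t/r)^{2t}\le(3N/r)^t$. There are at most $(Np)^t$ characters with support of size $t$, and $|\hat\psi|\le2$. Since $Np\sqrt{3N}\le(Np)^2\le r^{1/4}$, the total is at most $2\sum_{t\ge k}r^{-t/4}\le4r^{-k/4}$.
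\end{proof}

\section{Distillation Requires Polynomially Many Rounds}\label{sec:rounds}

In this section we prove the following.

\begin{theorem}\label{thm:rounds}
Let $0\le\eta<1/2$, let $k\ge16$ be an integer, let $p\ge4k$ be a prime, and let $\gamma=p^{-4k}$. There is a family of RCN models with noise rate $\eta$, margin $\gamma$ and dimension $d\le1/\gamma$, which share one Bayes-optimal classifier, such that the following holds. Every SQ algorithm with $M/\tau\le\gamma^{-k/20}$ that finds a halfspace of error at most $\eta+(1-2\eta)\gamma$ on each of them uses at least $\lfloor p/4k\rfloor$ rounds.
\end{theorem}

To deduce Theorem~\ref{thm:rounds-informal}, take $k=\lceil80K\rceil$ and a prime $p$ between $\frac12\gamma^{-1/4k}$ and $\gamma^{-1/4k}$. Letting $k$ grow also shows that polylogarithmically many rounds require $M/\tau\ge\gamma^{-\Omega(\log(1/\gamma)/\log\log(1/\gamma))}$.

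\subsection{The Construction}

Let $r=p^k$, $T=\lfloor p/4k\rfloor$, $\Delta=2$ and $\theta=1/r$. Then $\gamma=r^{-4}$ and $\Gamma\le8r^2p^4\le r^3$.

A \emph{link item} is a triple $(j,P,\lambda)$, where $j\in[T]$, $P$ is a literal on $u_j$, and $\lambda$ is a test of length $p$. Its function is
\[ Q(u)=P(u)\Big(k-\sum_{l=1}^p\one[u_{j-1,i_l}=b_l]\Big)+\theta. \]
With probability $1/2$, the distribution $\D_s$ draws a uniform guard. Otherwise it draws $j$, $P$ and the indices $i_1,\dots,i_p$ uniformly. It then draws a polynomial $f$ over $\Z_p$, uniformly among
\begin{itemize}
\item monic polynomials of degree $k$, if $P$ is true;
\item polynomials of degree less than $k$ (including zero), if $P$ is false.
\end{itemize}
It chooses the $b_l$ so that $\lambda(s_{j-1})=(f(1),\dots,f(p))$. Independently of the item, $y=-1$ with probability $\eta$.

A monic polynomial of degree $k$ has at most $k$ roots, so $Q(s)\ge\theta$ throughout the support. By Lemma~\ref{lem:encode} with $C=2p$, the margin is at least $r^{-3}$. The noise rate is exactly $\eta$, and the teacher $h_0$ is Bayes-optimal.

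\subsection{Accurate Halfspaces Reveal the Last Key}

\begin{lemma}\label{lem:force1}
If a halfspace has error at most $\eta+(1-2\eta)\gamma$ on $\D_s$, then it rejects no guard and $a_T<1/2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:encode}, the rejected items have probability at most $2r^{-4}$. Each guard has probability at least $1/2r^3$, so no guard is rejected.

Fix $j\in[T]$ and a false literal $P$ on $u_j$, and let $\beta_i=\pE[P(1-F_{j-1,i})]/\pE[P]$. By Lemma~\ref{lem:guards}, $\beta_i\in[0,1]$. We claim that the average of the $\beta_i$ is less than $2k/p$.

Suppose not. Then $\sum_l\beta_{i_l}$ has mean at least $2k$ and variance at most its mean. By Chebyshev's inequality it is at least $k$ with probability at least $1/2$. Independently, $f=0$ with probability $1/r$. If both events occur, then $\pE[Q-\theta]=\pE[P](k-\sum_l\beta_{i_l})\le0$, and \eqref{eq:pe} gives
\[ \ip{w,Q}=\pE[Q-\theta]-\theta'\,\frac{k-1}{p}+\theta\le0. \]
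So the rejected items have probability at least $\frac12\cdot\frac1{Trp}\cdot\frac1{2r}>2r^{-4}$, a contradiction.

The claim says that $(1-2k/p)\,\pE[P]\le\pE[P\bar F_{j-1}]$. Summing over the false literals on the variable $u_{j,i}$ gives
\[ (1-2k/p)\,\pE[F_{j,i}]\le\pE[F_{j,i}\bar F_{j-1}]\le\pE[\bar F_{j-1}]\le a_{j-1}. \]
Therefore $a_T\le(1-2k/p)^{-T}a_0\le2a_0\le4p^2/r<1/2$.
\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
Let $\D^{(n)}$ be obtained from $\D_s$ by making $\lambda$ uniform in all links $j>n$. It depends only on $s_1,\dots,s_n$. Take an algorithm with fewer than $T$ rounds, and answer each query $\phi$ of round $n$ by $\E_{\D^{(n)}}[\phi]$.

The queries of round $n$ are then independent of $s_n,\dots,s_T$. The difference $\E_{\D_s}[\phi]-\E_{\D^{(n)}}[\phi]$ is a combination, over $j>n$ and $P$ and with total weight at most one, of terms of the form
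\[ \E_\lambda\big[\psi(\lambda(s_{j-1}))\,\phi_{j,P}(\lambda)\big],\qquad|\phi_{j,P}|\le1. \]
Here $1+\psi$ is the density of $(f(1),\dots,f(p))$, and it depends only on $P(s)$. For both choices of $f$ this vector is $k$-wise uniform, by interpolation \cite{Jof74}. Condition on all keys except $s_{j-1}$ and apply Lemma~\ref{lem:hide}, using $r\ge p^{16}$. This shows that the difference has expected absolute value at most $4r^{-k/4}$.

By Markov's inequality, some answer is invalid with probability at most $4TMr^{-k/4}/\tau\le4Tr^{-k/20}<1/10$. The output is independent of $s_T$. By Lemmas~\ref{lem:guards} and~\ref{lem:force1}, it is accurate with probability at most $p^{-r}$. Now replace any invalid answer by the exact one. Against this valid oracle, the success probability over a random $s$ is at most $1/10+p^{-r}<2/3$.
\end{proof}

\begin{corollary}\label{cor:sco}
Let $k,p,\gamma,d$ be as in Theorem~\ref{thm:rounds}. Suppose an SQ algorithm with $M/\tau\le\gamma^{-k/20}$ minimizes $\E_\D[\max(0,\gamma-y\ip{w,x})]$ over the unit ball of $\R^d$ to within $\gamma^2$, for every $\D$. Then it uses at least $\lfloor p/4k\rfloor$ rounds.
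\end{corollary}
\begin{proof}
Take $\eta=0$. The minimum is zero, and the objective is at least $\gamma\cdot\err(\sgn\ip{w,\cdot})$.
\end{proof}

\section{Massart Halfspaces Have No Tractable Surrogate}\label{sec:convex}

In this section we prove the following.

\begin{theorem}\label{thm:convex}
Fix $0<\eta<1/2$, let $m$ be a sufficiently large integer, and let $\gamma=2^{-11m^{10}}$. There is a family of $\eta$-Massart halfspace models with margin $\gamma$ and dimension $d\le1/\gamma$, on which one fixed classifier has error at most $\eta$, such that the following holds. Let $R,B\ge1$ and $0<\delta\le\gamma$. If an algorithm makes $R$ adaptive calls to $\textsc{Min}(B,\delta)$ and finds a halfspace of error at most $\eta+\gamma$ on each of these models, then
\[ R\log(B/\delta)>m^{11}/10 . \]
\end{theorem}

Theorem~\ref{thm:convex-informal} is the case $R=1$, by Lemma~\ref{lem:tractable}, after shifting and halving the loss so that it lies in $[-1,1]$. The condition $\delta\le\gamma$ is harmless, since a surrogate that works at one accuracy works at every finer accuracy.

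We use Section~\ref{sec:pseudo} with $p=2$ and the parameters
\[ c=m^3,\qquad \Delta=3c,\qquad r=2^{m^7},\qquad T=m^8,\qquad \theta=2^{-8m^{10}}, \]
\[ k=(m-1)c,\qquad q=2^{2m^2},\qquad A=2^{c/2},\qquad \mu=2^{-5m^{10}}. \]
The drift will be $q^3$, so the amplification $A$ is the $(m/12)$-th power of the drift. Asymptotic notation refers to $m\to\infty$ with $\eta$ fixed. Note that $\Gamma=2^{(3+o(1))m^{10}}$.

\subsection{Two Hidden Functions}

The locks use a random linear code.

\begin{lemma}\label{lem:code}
Let $N_1=m^9$. There is a $k$-hidden function $\psi_1$ on $\Z_2^{N_1}$ such that $1+\psi_1$ is a probability density, and every $\omega$ in its support satisfies $\frac1{N_1}\sum_l(-1)^{\omega_l}\ge-m^{-2}$.
\end{lemma}
\begin{proof}
Take the uniform distribution on the span of $n=k\lceil\log(N_1+1)\rceil+2$ uniform vectors. A fixed nonzero $\alpha$ is orthogonal to all of them with probability $2^{-n}$. So with probability at least $3/4$, no nonzero $\alpha$ of weight less than $k$ is orthogonal to the span. Each nontrivial combination of the vectors is uniform. By Hoeffding's inequality, one of them violates the bound with probability at most $2^ne^{-m^5/2}=o(1)$.
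\end{proof}

The links use a function that is close to $1$ on a very small set and is nowhere else noticeably positive. We obtain it by deleting low-degree terms, as in \cite{Fel11,CKMY20}.

Let $N_2=2m^7$. Split $\omega\in\Z_2^{N_2}$ into $2m^4$ groups of $c$ coordinates, and call the parity of each group a \emph{digit}. Read the digits as the binary expansions of $m$ vectors $Y_1,\dots,Y_m\in\{0,\dots,q-1\}^m$. For uniform $\omega$ these vectors are independent and uniform. Let $z_0$ be a most likely value of their sum, and define
\[ z(\omega)=Y_1+\dots+Y_m-z_0,\qquad p_0=\Pr_\omega[z=0],\qquad \xi=2^{-m}p_0. \]
Then $(mq)^{-m}\le p_0\le q^{-m}=2^{-2c}$.

\begin{lemma}\label{lem:bump}
There is a $k$-hidden function $\psi_2$ on $\Z_2^{N_2}$ such that $|\psi_2-1|\le\xi$ where $z=0$, and $-2^{1-c}\le\psi_2\le\xi$ where $z\ne0$.
\end{lemma}
\begin{proof}
The box $J=\{1,\dots,\sqrt q\}^m$ has $2^c$ points. Let $\psi_0=\one[z=0]-2^{-c}\,\one[z\in J]$.

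Condition on $Y_S=(Y_a)_{a\in S}$, where $|S|\le m-2$. The coordinates of $z$ are then independent, and each contains the sum of two uniform variables. So the mass function of each coordinate is at most $1/q$ and changes by at most $1/q^2$ between consecutive integers. Comparing the probability of $0$ with that of each point of $J$ gives
\[ \big|\E[\psi_0\mid Y_S]\big|\le m\sqrt q\cdot q^{-m-1}. \]
Consider the Efron--Stein decomposition $\psi_0=\sum_{S\subseteq[m]}\psi^{=S}$, where $\psi^{=S}=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\E[\psi_0\mid Y_{S'}]$. Let $\psi_2=\sum_{|S|\ge m-1}\psi^{=S}$. Then
\[ |\psi_2-\psi_0|\le3^m\,m\,q^{-m-1/2}\le m(3m)^m2^{-m^2}p_0\le\xi, \]
which gives the pointwise bounds. Each Fourier character in $\psi_2$ involves at least $m-1$ digits, and hence at least $k$ coordinates of $\omega$.
\end{proof}

\subsection{The Construction}

We define a distribution $\D_s(t)$ for every $t\in[0,A]^T$. The hard instance is $\D_s=\D_s(1,\dots,1)$. Each $\D_s(t)$ is a mixture of three parts.

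\paragraph{Guards, with weight $(1-\mu)/2$.} The item is a uniform guard, and $y=-1$ with probability $\eta$.

\paragraph{Locks, with weight $(1-\mu)/2$.} An item is a triple $(j,P,\lambda)$, where $j\in[T]$, $P$ is a pattern on $u_j$ of length at most $c$, and $\lambda$ is a test of length $N_1$. Its function is
\[ Q(u)=P(u)\Big(m^{-2}+\frac1{N_1}\sum_l(-1)^{\lambda(u_j)_l}\Big)+\theta. \]
The item has density $1+P(s)\psi_1(\lambda(s_j))$ with respect to the uniform distribution on triples. Independently, $y=-1$ with probability $\eta$.

\paragraph{Links, with weight $\mu$.} An item is a triple $(j,P,\lambda)$, where $j\in[T]$, $P$ is a pattern on $u_j$ of length exactly $c$, and $\lambda$ is a test of length $N_2$. Its function is
\[ Q(u)=P(u)\Big(\|z(\lambda(u_{j-1}))\|^2-\frac12\Big)+\theta. \]
This lies in $\R^d$ because each digit depends on at most $c$ variables. Let $\eta'=\eta-\xi/\eta$. With respect to the uniform distribution on triples, the pair $(e,+1)$ has density $1-\eta'$, and the pair $(e,-1)$ has density
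\[ \eta'+\frac{\pi_j(P)}{\eta}\,\psi_2(\lambda(s_{j-1})),\qquad\text{where}\quad\pi_j(P)=2^{-c}+t_j\big(P(s)-2^{-c}\big). \]

\begin{lemma}\label{lem:valid}
Each $\D_s(t)$ is a probability distribution, and it is affine in $t$. Moreover $\D_s$ satisfies the hypotheses of Lemma~\ref{lem:encode} and has margin at least $\gamma$. On $\D_s$ we have $\err(h_0)=\eta-\mu\xi/\eta$, and the negative items have probability $O(\mu2^{-c}p_0)$.
\end{lemma}
\begin{proof}
We have $\pi_j\in[-A2^{-c},A]$ and $\psi_2\in[-2^{1-c},2]$, so $\pi_j\psi_2\ge-2/A$. Thus all densities are nonnegative. Since $\psi_1$ and $\psi_2$ have mean zero, the total mass is one and $\err(h_0)$ is as stated.

Now let $t=(1,\dots,1)$, so that $\pi_j(P)=P(s)$. Guards and locks in the support have $Q(s)\ge\theta$, by Lemma~\ref{lem:code}, and noise rate $\eta$. For a link item there are three cases, in which $z$ is evaluated at $\lambda(s_{j-1})$.
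\begin{itemize}
\item If $P$ is false, then $Q(s)=\theta$ and the noise rate is $\eta'$.
\item If $P$ is true and $z\ne0$, then $Q(s)\ge1/2$. The label $-1$ has density at most $\eta$, and the label $+1$ has density at least $1-\eta$.
\item If $P$ is true and $z=0$, then $Q(s)=\theta-1/2$. The label $-1$ has density at least $(1-\xi)/\eta\ge(1-\eta)/\eta$, and the label $+1$ has density at most $1$.
\end{itemize}
In each case the noise rate is at most $\eta$. The third case has probability at most $\mu2^{-c}p_0(1+2/\eta)$. Finally $|Q|\le2^{O(m^2)}$, so the margin is at least $2^{-(9.5+o(1))m^{10}}\ge\gamma$.
\end{proof}

\subsection{Accurate Halfspaces Reveal the Last Key}

In this subsection, fix a halfspace of error at most $\eta+\gamma$ on $\D_s$. Since $\gamma\le\mu\xi$, Lemmas~\ref{lem:encode} and~\ref{lem:valid} give
\begin{equation}\label{eq:budget}
\Pr[e\text{ is positive and rejected}]=O(\mu\xi)<\frac{\mu p_0}{4T}.
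\end{equation}
Each guard has probability more than $\mu$, so no guard is rejected and $\pE$ is defined. We will use the following observation twice: given a false pattern $P$, the test in a lock or link item is uniform, and the item is positive.

We first show that the locks spread a wrong guess over almost all patterns.

\begin{lemma}\label{lem:spread}
For each $j\in[T]$, a $1-o(1)$ fraction of the patterns $P$ of length $c$ on $u_j$ satisfy $\pE[P]\ge2^{-c}a_j/2$.
\end{lemma}
\begin{proof}
Let $P$ be a false pattern on $u_j$ of length at most $c$. For each variable $u_{j,i}$ that does not occur in $P$, let $\beta_i=\pE[P\cdot(-1)^{u_{j,i}}]/\pE[P]\in[-1,1]$. We claim that fewer than $m^{-4}r$ of these variables have $|\beta_i|\ge m^{-2}$.

Suppose not. Then with probability at least $(m^{-4}/2)^{N_1}=2^{-o(m^{10})}$, every entry of a uniform test picks such a variable and has $(-1)^{b_l}\beta_{i_l}\le-m^{-2}$. The corresponding lock item has $\pE[Q-\theta]\le0$ and $\E_u[Q-\theta]\ge m^{-2}2^{-c}$. So $\ip{w,Q}\le\theta-\theta'm^{-2}2^{-c}\le0$, and the item is rejected. The lock items with this $j$ and $P$ have probability $2^{-(1+o(1))m^{10}}$, so the rejected ones have probability more than $\mu$. This contradicts \eqref{eq:budget}. It follows that
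\begin{equation}\label{eq:bias}
\text{the average of }\beta_i^2\text{ over the variables not in $P$ is at most }3m^{-4}.
\end{equation}

Choose $i_0$ with $\pE[F_{j,i_0}]=a_j$. Since $p=2$, the function $F_{j,i_0}$ is a false literal. For a tuple $I$ of $c$ distinct indices other than $i_0$, define
\[ \nu_I(b)=\pE\big[F_{j,i_0}\,\one[u_{j,I}=b]\big]/a_j,\qquad b\in\Z_2^c. \]
By Lemma~\ref{lem:guards} this is a probability distribution. Let $I$ be uniform, and expand the relative entropy of $\nu_I$ from uniform by the chain rule. At each step we condition on a false pattern of length at most $c$, and the next index is uniform among the variables outside that pattern. A bit of bias $\beta$ has relative entropy at most $\beta^2$ nats. By \eqref{eq:bias}, the expected relative entropy is at most $3cm^{-4}=3/m$.

By Pinsker's inequality, the expected total variation distance of $\nu_I$ from uniform is $o(1)$. So $\nu_I(b)\ge2^{-c}/2$ for a $1-o(1)$ fraction of the pairs $(I,b)$. For each such pair, the pattern $P=\one[u_{j,I}=b]$ has $\pE[P]\ge\pE[F_{j,i_0}P]\ge2^{-c}a_j/2$. Only a $c/r$ fraction of all patterns involve $i_0$.
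\end{proof}

\begin{lemma}\label{lem:force2}
For all $0\le j\le T$ we have $a_j\le2\theta'q^{3j}$. In particular $a_T<1/2$.
\end{lemma}
\begin{proof}
The case $j=0$ is in Lemma~\ref{lem:guards}. Suppose that the bound first fails at $j\ge1$. Then $a_j\ge q^3a_{j-1}$ and $a_j\ge12\theta'$.

Let $P$ be a uniform pattern of length $c$ on $u_j$. The nonnegative quantity $\pE[P\bar F_{j-1}]$ has mean $2^{-c}\pE[\bar F_{j-1}]\le2^{-c}a_{j-1}$, so it is at most $4\cdot2^{-c}a_{j-1}$ with probability at least $3/4$. Together with Lemma~\ref{lem:spread}, this shows that at least half of the patterns are false and satisfy
\[ \pE[P]\ge2^{-c}a_j/2\qquad\text{and}\qquad\pE[P\bar F_{j-1}]\le8q^{-3}\,\pE[P]. \]
Fix such a pattern. With probability $p_0$, a uniform test has $z(\lambda(s_{j-1}))=0$. Independently, with probability at least $1/2$, its indices satisfy
\[ \sum_l\pE[PF_{j-1,i_l}]\le16N_2q^{-3}\,\pE[P]. \]
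Suppose that both events occur. The function $\|z(\lambda(u_{j-1}))\|^2$ vanishes at $s$. It is a linear combination of products $G$ of at most two digits, with coefficients of total absolute value at most $m(2mq)^2$. Each $G$ takes values in $\{0,1\}$ and depends on at most $2c$ variables, so $|G(u)-G(s)|$ is at most the sum of $F_{j-1,i}(u)$ over those variables. Lemma~\ref{lem:guards} now gives
\[ \pE\big[P\,\|z(\lambda(u_{j-1}))\|^2\big]\le4m^3q^2\cdot16N_2q^{-3}\,\pE[P]\le\pE[P]/4. \]
So the link item has $\pE[Q-\theta]\le-\pE[P]/4$. Also $\E_u[Q-\theta]\ge-2^{-c}/2$ and $\theta\le2^{-c}\theta'$. By \eqref{eq:pe},
\[ \ip{w,Q}\le2^{-c}\big(-a_j/8+\theta'/2+\theta'\big)\le0. \]
We have found rejected positive items of probability at least $\frac\mu T\cdot\frac12\cdot\frac{p_0}2$, which contradicts \eqref{eq:budget}.

Finally, $2\theta'q^{3T}=2^{-(2-o(1))m^{10}}<1/2$.
\end{proof}

\subsection{Amplification Argument}

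It remains to show that approximate minimizers need not depend on the last key. For $0\le n\le T$, obtain $\D^{(n)}$ from $\D_s$ by making three changes:
\begin{itemize}
\item in the locks $j>n$, make the test uniform;
\item in link $n+1$, set $\pi_{n+1}\equiv2^{-c}$;
\item in the links $j>n+1$, set $\pi_j\equiv0$.
\end{itemize}
Then $\D^{(n)}$ is a probability distribution that depends only on $s_1,\dots,s_n$, and $\D^{(T)}=\D_s$. Let $\zeta=2^{-m^{11}/5}$.

\begin{lemma}\label{lem:hybrid}
Fix $n<T$, the keys $s_1,\dots,s_n$, and a map $\phi$ from labeled points to the unit ball of a Hilbert space. With $\E$ denoting expectation over the remaining keys:
\begin{enumerate}
\item If $t_1=\dots=t_n=1$ and $t_{n+1}=0$, then $\E\,\big\|\E_{\D_s(t)}[\phi]-\E_{\D^{(n)}}[\phi]\big\|\le\zeta$.
\item If $n<n'\le T$, then $\big\|\E\big[\E_{\D^{(n')}}[\phi]\big]-\E_{\D^{(n)}}[\phi]\big\|\le\zeta$.
\end{enumerate}
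\end{lemma}
\begin{proof}
In (1) the two distributions differ only in the locks $j\ge n+1$ and the links $j\ge n+2$. For a fixed pattern, the densities in lock $j$ differ by $\psi_1(\lambda(s_j))$ times a factor of size at most $1$. The densities in link $j$ differ by $\psi_2(\lambda(s_{j-1}))$ times a factor of size at most $A/\eta$. These factors do not depend on $\lambda$, and in each case the key inside $\psi_1$ or $\psi_2$ is uniform. By Lemma~\ref{lem:hide}, the total is at most $(4A/\eta)\,r^{-k/4}=2^{-(1/4-o(1))m^{11}}\le\zeta$.

In (2) there is one more term, which comes from link $n+1$. It depends on the remaining keys only through the factor $P(s)-2^{-c}$, whose mean is zero.
\end{proof}

\begin{lemma}\label{lem:amplify}
Fix $0\le i<n<T$, the keys $s_1,\dots,s_i$, and a $(B,\alpha)$-tractable loss with $B\ge1$ and $\alpha>0$. Let $\hat v$ be a function of $s_1,\dots,s_n$ such that $L_{\D^{(n)}}(\hat v)\le\val(\D^{(n)})+\alpha$. Then, over the remaining keys,
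\[ \E\big[L_{\D_s}(\hat v)-\val(\D_s)\big]\le2A^{-(n-i)}+3\alpha+5B\zeta. \]
\end{lemma}
\begin{proof}
For $i\le j\le n$, let $t^{(j)}$ have entries $A$ in positions $j+1,\dots,n$ and entries $1$ elsewhere. Define
\[ U_j=\E\big[\val(\D^{(j)})\big],\qquad H_j=\E\big[\val(\D_s(t^{(j)}))\big]. \]
Let $i<j\le n$. Apply Lemma~\ref{lem:hybrid}(2) to $\phi=\ell(v;\cdot)$, where $v$ is arbitrarily close to optimal for $\D^{(j-1)}$. This gives
\[ U_j\le U_{j-1}+\zeta. \]
Let $t'$ be $t^{(j)}$ with its $j$-th entry set to zero. Apply Lemma~\ref{lem:hybrid}(1) to the map that Definition~\ref{def:tractable} provides for $\D^{(j-1)}$, with $Z$ the set of all labeled points $(\pm x_e,\pm1)$. This gives
\[ \E[\val(\D_s(t'))]\ge U_{j-1}-\alpha-B\zeta. \]
Now $t^{(j)}=\frac1A\,t^{(j-1)}+(1-\frac1A)\,t'$. Since $\val$ is concave and $\D_s(t)$ is affine in $t$,
\[ H_j\ge\tfrac1A\,H_{j-1}+\big(1-\tfrac1A\big)(U_{j-1}-\alpha-B\zeta). \]
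Combining these bounds,
\[ U_j-H_j\le\frac{U_{j-1}-H_{j-1}}A+\alpha+(B+1)\zeta. \]
Since $U_i-H_i\le2$ and $A\ge2$, we conclude that $U_n-H_n\le2A^{-(n-i)}+2\alpha+2(B+1)\zeta$. Finally $H_n=\E[\val(\D_s)]$, and $\E[L_{\D_s}(\hat v)]\le U_n+\alpha+\zeta$ by Lemma~\ref{lem:hybrid}(2).
\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
The family is $\{\D_s\}$ and the fixed classifier is $h_0$. They have the stated properties by Lemma~\ref{lem:valid} and the bound $d\le\Gamma$.

Suppose that $R\log(B/\delta)\le m^{11}/10$. Then $B\zeta\le\delta^2$ and $R\le m$. Let $n=\lceil4\log(1/\delta)/c\rceil$, so that
\[ A^{-n}\le\delta^2\qquad\text{and}\qquad Rn\le5R\log(1/\delta)/m^3\le T/2. \]
Fix the random choices of the algorithm. Answer its $l$-th call with a $\delta^2$-approximate minimizer of the submitted loss on $\D^{(ln)}$. By induction, the $l$-th loss depends only on $s_1,\dots,s_{(l-1)n}$. So Lemma~\ref{lem:amplify} applies with $\alpha=\delta^2$, and the expected excess loss of the answer on $\D_s$ is at most $10\delta^2$. By Markov's inequality, some answer is invalid with probability at most $10R\delta=o(1)$.

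The output is independent of $s_T$. By Lemmas~\ref{lem:guards} and~\ref{lem:force2}, it has error at most $\eta+\gamma$ with probability at most $2^{-r}$. Replacing any invalid answer by a valid one, we obtain a valid oracle against which the algorithm succeeds with probability $o(1)$ over a random $s$. This is a contradiction.
\end{proof}

\end{document}
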